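# Ordinal Local Improvement and Weighted Set Packing Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy algorithm for weighted $k$-set packing attains a performance ratio of $k$ knowing only how the sets are ranked by weight. The known algorithms that improve on it read the weights themselves. We ask how much can be achieved from the ranking alone.

Deterministic algorithms cannot improve on $k$. We present a randomized local improvement algorithm that sees only the ranking, runs in polynomial time for fixed $k$, and has expected performance ratio $k/2+O(\sqrt{k\log k})$. We also show that, for all sufficiently large $k$, no randomized polynomial-time algorithm that sees only the ranking has ratio $0.36k$, unless $\mathcal{NP}\subseteq\mathcal{BPP}$. Since $(1/4+o(1))k$ is attainable when the weights are known, hiding them changes the leading constant. With unlimited time, the best randomized ratio from the ranking alone is $(1+o(1))\ln k$.

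*Key Words:* set packing, weighted independent set, ordinal algorithms, local search, hardness of approximation.

## 1. INTRODUCTION

This paper is about the following version of set packing:

*Ordinal $k$-Set Packing.* Sets of at most $k$ elements each are listed in nonincreasing order of their nonnegative weights. Without being told the weights, find disjoint sets of large total weight.

The greedy algorithm goes down the list and takes every set that misses those already taken. It is within a factor $k$ of optimal for all weights consistent with the list. The same is true for independent sets in $(k+1)$-claw free graphs, a class that includes the intersection graphs of such set systems.

With known weights, one can do considerably better. Chandra and Halldórsson [4] were the first to lower the leading constant. They obtained $2(k+1)/3$ by starting from the greedy solution and always making the local improvement with the highest *payoff factor*, the ratio of inserted to deleted weight. Berman [3] obtained $(k+1)/2$ by local search on squared weights. After further progress [14–16], Hajiaghayi and Mittal [6] and Hu *et al.* [8] reached the leading constant $1/4$ and showed it to be optimal unless $\mathcal{NP}\subseteq\mathcal{BPP}$.

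Already in [4], the step from greedy to local improvement changes what the algorithm must know, since a ranking does not determine a payoff factor. Indeed, it does not tell whether replacing a set by $k$ lighter ones is a gain or a loss. Are the numerical weights needed to beat the greedy algorithm? Are they needed to reach $k/4$?

We show that the answers are no and yes, respectively. Call an algorithm *ordinal* if it sees only the ranking. The best possible performance ratios are as follows; the polynomial-time entries are for large fixed $k$, and their lower bounds assume $\mathcal{NP}\not\subseteq\mathcal{BPP}$.

| Algorithm | Polynomial time | Unlimited time |
|---|---|---|
| Knows the weights | $(1/4+o(1))k$ [6, 8] | $1$ |
| Ordinal, deterministic | $k$ | $k$ |
| Ordinal, randomized | **between $0.36k$ and $(1/2+o(1))k$** | $(1+o(1))\ln k$ |

The two bounds in boldface are the main results. To our knowledge, the best previous bounds for this entry were the inherited lower bound of $(1/4-o(1))k$ and the greedy upper bound of $k$. We do not determine the exact constant.

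Our algorithm, RankImp, replaces the test on the payoff factor by a coin toss. It applies to $(k+1)$-claw free graphs and to intersections of $k$ matroids. Its closest relative is the ordered local search of Singer and Thiery [15], which also scans the input by decreasing weight and attains $k/2+o(k)$. Their algorithm accepts a swap when its payoff factor is large, and so needs the weights. Ordinal algorithms have been studied for matchings with metric weights [1, 2] and for secretary problems [7].

The lower bound uses the PCP theorem of Minzer and Zheng [12, 13], together with sampling and encoding ideas from [6, 10, 11]. The new ingredient is to overlay constraint systems of *different arities* on the same variables, at different positions in the ranking. An ordinal algorithm has to compete with all of them at once.

Section 2 gives definitions and the algorithm. Section 3 introduces the quantity on which our bounds are based and settles the simpler entries of the table. RankImp is analyzed in Section 4, the hardness result is proved in Section 5, and open questions are listed in Section 6.

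## 2. DEFINITIONS, NOTATION, AND PROBLEM STATEMENTS

Let $k\ge2$. A graph is *$(k+1)$-claw free* if no vertex has $k+1$ pairwise nonadjacent neighbors. We write $N[v]$ for $v$ together with its neighbors, and $N[U]=\bigcup_{v\in U}N[v]$. In such a graph, every independent set $O$ satisfies

$$|N[v]\cap O|\le k\qquad\text{for all } v. \tag{1}$$

Packings of sets of size at most $k$ are the independent sets of a $(k+1)$-claw free graph. We prove upper bounds for these graphs and lower bounds for set packing, so each bound holds for both problems.

An ordinal algorithm receives $k$, the graph (or set system), and an order $v_1,\dots,v_n$ of the vertices. It outputs a possibly random independent set $A$. Weights $w$ are *consistent* with the order if $w(v_1)\ge\dots\ge w(v_n)\ge0$, and $OPT(w)$ is the maximum weight of an independent set. The algorithm has *performance ratio* at most $\rho$ if

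$$\rho\cdot \mathbb E\,w(A)\ge OPT(w)$$

for every input and every consistent $w$.

Let $V_t=\{v_1,\dots,v_t\}$, and let $\alpha_t$ be the size of a largest independent set contained in $V_t$. We write $H_m=1+1/2+\dots+1/m$, with $H_0=0$.

### *The Algorithm* RankImp

Let $I$ be independent and $v\in I$. A *$j$-improvement at $v$* is a set $Q$ of $j$ vertices outside $I$ such that $(I-\{v\})\cup Q$ is independent. For $j\geq 2$ it increases the size of the solution, but it may decrease the weight.

The algorithm has an integer parameter $s$, with $2\le s\le k$, that limits the size of improvements. Put

$$b_j=1\quad(2\le j<s),\qquad b_s=k-s+1,\qquad h=\sum_{j=2}^s\frac{b_j}{j-1}.$$

A second parameter $\lambda\in(0,1/h)$ determines the probabilities

$$p_j=\frac{\lambda b_j}{j-1},\qquad j=2,\dots,s.$$

Each vertex $v$ of the current solution has a counter $c(v)$.

```
RankImp
  I ← ∅
  for t = 1, ..., n do
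    while rule (A) or rule (B) applies, apply the first that does:
      (A) Some u in V_t − I has I ∪ {u} independent.
            Add u to I and set c(u) ← 1.
      (B) Some v in I with c(v) < s has a j-improvement Q ⊆ V_t,
          where j = c(v) + 1.
            Set c(v) ← j and toss a coin with heads probability p_j.
            On heads, set I ← (I − {v}) ∪ Q and c(u) ← 1 for u in Q.
  output I
```

Ties are broken by any fixed rule. We call an application of (B) a *$j$-toss at $v$*. During one stay in the solution, a vertex undergoes at most one $j$-toss for each $j$.

### *Complexity Analysis*

The size of $I$ never decreases. A change that inserts $j$ vertices increases it by at least $j/2$, so there are at most $2n$ insertions. Each insertion of a vertex leads to at most $s-1$ tosses at that vertex. The rules are therefore tested $O(sn)$ times, and exhaustive search gives running time $n^{s+O(1)}$.

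## 3. PROOF TECHNIQUE

An ordinal algorithm does not know where the weights drop off, so it must do well on every prefix of the ranking. We express this with a benchmark in which each prefix uses its own optimal solution.

*The Profile.* With $w(v_{n+1})=0$, define

$$prof(w)=\sum_{t=1}^n\bigl(w(v_t)-w(v_{t+1})\bigr)\,\alpha_t .$$

The next lemma is the standard decomposition of weights into threshold functions.

**Lemma 3.1.** *For a random independent set $A$, the following are equivalent.*

(a) $\rho\,\mathbb E\,w(A)\ge OPT(w)$ *for all consistent $w$.*

(b) $\rho\,\mathbb E\,|A\cap V_t|\ge\alpha_t$ *for all $t$.*

(c) $\rho\,\mathbb E\,w(A)\ge prof(w)$ *for all consistent $w$.*

*Proof.* Taking $w$ to be the indicator function of $V_t$ shows that (a) implies (b). Every vertex set $S$ satisfies

$$w(S)=\sum_t\bigl(w(v_t)-w(v_{t+1})\bigr)|S\cap V_t|.$$

With $S=A$, this shows that (b) implies (c). With $S$ optimal, it gives $prof(w)\ge OPT(w)$, so (c) implies (a). ∎

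We use (b) for upper bounds and (c) for lower bounds. First we note that randomization is necessary.

**Proposition 3.2.** *No deterministic ordinal algorithm for $k$-set packing has ratio less than $k$.*

*Proof.* Rank a $k$-element set first, followed by its $k$ singletons. An output that omits the first set violates (b) at $t=1$ for every $\rho$. An output that includes it has size $1$, whereas $\alpha_n=k$. ∎

With randomization, the ranking carries enough information for a far better ratio.

**Theorem 3.3.** *For $k\ge3$, the best ratio of a randomized ordinal algorithm with unlimited time lies between $\ln k-\ln2$ and $\ln k+\ln\ln k+O(1)$.*

*Proof.* For the lower bound, take a prime $q$ with $k/2<q\le k$. For $j=1,\dots,q$, take $j$ lines of slope $j$ in the plane $\mathbb F_q^2$ and give each weight $1/j$. Lines of different slopes meet, so every packing has weight at most $1$. On the other hand,

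$$prof(w)=\sum_{j=1}^{q-1}j\Bigl(\frac1j-\frac1{j+1}\Bigr)+1=H_q>\ln(k/2).$$

Now apply Lemma 3.1(c).

The upper bound is a form of randomized doubling. Let $g=1+\ln k$ and $T=1+\ln(1+kg)$, and draw $U$ uniformly from $[0,1)$. For $i\ge0$, define the positive integer $m_i$ by

$$H_{m_i-1}\le(i+U)T<H_{m_i}.$$

Whenever $m_i\le\alpha_n$, let $S_i$ be an independent set of size $m_i$ in the shortest prefix that has one. Output the union $A$ of the disjoint sets $S_i-N[S_0\cup\dots\cup S_{i-1}]$. This union is independent.

We have $T<H_{m_{i+1}}-H_{m_i-1}\le1+\ln(m_{i+1}/m_i)$, so $m_{i+1}>(1+kg)m_i$. Hence $m_0+\dots+m_{i-1}\le m_i/(kg)$. By (1), at least $(1-1/g)m_i$ vertices of $S_i$ are kept.

The expected number of indices $i$ with $m_i=j$ is $1/(jT)$. Also, $S_i\subseteq V_t$ whenever $m_i\le\alpha_t$. Therefore

$$\mathbb E|A\cap V_t|\ge\Bigl(1-\frac1g\Bigr)\sum_{j=1}^{\alpha_t}\frac{j}{jT}=\Bigl(1-\frac1g\Bigr)\frac{\alpha_t}{T}.$$

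By Lemma 3.1, the ratio is at most $T(1+1/\ln k)=\ln k+\ln\ln k+O(1)$. ∎

## 4. PERFORMANCE ANALYSIS OF THE RANKIMP ALGORITHM

Let $I_t$ be the solution at the end of round $t$. Assign a charge $b_j$ to each $j$-toss, and let $B_t$ be the total charge of the tosses in rounds $1,\dots,t$. The analysis rests on three properties.

*Property 1.* The solution $I_t$ is large unless $B_t$ is large.

*Property 2.* A large expected charge also makes $I_t$ large in expectation.

*Property 3.* In expectation, most of $I_t$ survives to the end.

The first is proved by a counting argument familiar from unweighted local search [9].

**Lemma 4.1.** *In every execution, $2\alpha_t\le(k+1)|I_t|+B_t$.*

*Proof.* Let $O\subseteq V_t$ be independent of size $\alpha_t$. Since (A) does not apply, $N[o]\cap I_t$ is nonempty for each $o\in O$. For $v\in I_t$, let

$$S(v)=\{o\in O: N[o]\cap I_t=\{v\}\}.$$

By (1),

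$$2|O|\le\sum_{o\in O}|N[o]\cap I_t|+\sum_{v\in I_t}|S(v)|\le k|I_t|+\sum_{v\in I_t}|S(v)|. \tag{2}$$

We claim that

$$|S(v)|\le1+\sum_{j=2}^{c(v)}b_j. \tag{3}$$

If $v\in O$, then $S(v)=\{v\}$. Otherwise, every nonempty subset of $S(v)$ is an improvement at $v$. If $c(v)<s$, then $|S(v)|\le c(v)$ because (B) does not apply, and this is (3). If $c(v)=s$, the right side of (3) equals $k$, and (1) applies.

The sum in (3) is the charge of the tosses at $v$ since its last insertion. Adding (3) over $v\in I_t$ and substituting in (2) completes the proof. ∎

**Lemma 4.2.** $\lambda\,\mathbb E B_t\le\mathbb E|I_t|$.

*Proof.* Given the preceding history, a $j$-toss increases $|I|$ by $(j-1)p_j=\lambda b_j$ in expectation. Rule (A) increases $|I|$ and has no charge. The number of steps is bounded, so we may add these conditional expectations over the first $t$ rounds. ∎

**Lemma 4.3.** $\mathbb E|I_n\cap V_t|\ge(1-\lambda h)\,\mathbb E|I_t|$.

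*Proof.* Condition on the first $t$ rounds, and let $v\in I_t$. Only a toss at $v$ can remove $v$. Up to its first subsequent removal, it undergoes at most one $j$-toss for each $j$. Thus the probability that it is ever removed is at most $\sum_jp_j=\lambda h$. Since $I_t\subseteq V_t$, the lemma follows. ∎

**Theorem 4.4.** *For a suitable $\lambda$, the performance ratio of* RankImp *on $(k+1)$-claw free graphs is at most*

$$\frac{k+1}{2}+h+\sqrt{h(k+1+h)}.$$

*In particular:*

1. *With $s=k$, the ratio is $k/2+O(\sqrt{k\log k})$, in time $n^{k+O(1)}$.*
2. *For each $\epsilon\in(0,1)$, a ratio of $(1/2+\epsilon)k+O_\epsilon(1)$ is attained in time $n^{O(1/\epsilon^2)}$, with exponent independent of $k$.*

*Proof.* The three lemmas give

$$2\alpha_t\le\Bigl(k+1+\frac1\lambda\Bigr)\mathbb E|I_t|\le\frac{k+1+1/\lambda}{1-\lambda h}\,\mathbb E|I_n\cap V_t|.$$

With $x=\lambda h$, the last fraction equals $(k+1+h)/(1-x)+h/x$. At $x=\sqrt h/(\sqrt h+\sqrt{k+1+h})$, its value is $(\sqrt h+\sqrt{k+1+h})^2$. Lemma 3.1 now gives the stated ratio.

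For $s=k$ we have $h=H_{k-1}$, which proves part 1. For fixed $s$ we have $h=k/(s-1)+O_s(1)$, and the ratio is

$$\frac{\sqrt s+1}{\sqrt s-1}\cdot\frac k2+O_s(1).$$

Part 2 follows with $s=\Theta(1/\epsilon^2)$, using the greedy algorithm when $k<s$. ∎

The improvement is asymptotic: with $s=k$, the bound drops below $k$ at about $k=35$.

The leading constant of the analysis is tight. Subdivide every edge of the complete graph $K_{k+1}$ and rank the original vertices first. RankImp selects them and finds no improvement, while the $k(k+1)/2$ subdividing vertices are independent.

### *Matroid Constraints*

In *matroid $k$-parity*, the items are disjoint blocks of at most $k$ elements of a matroid. A family of blocks is feasible if its union is independent. This includes the intersection of $k$ matroids. RankImp can be run with an independence oracle, with feasible families in place of independent vertex sets.

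We use the theorem of Greene and Magnanti [5]: if $X$ and $Z$ are bases and $X$ is partitioned into parts $X_i$, then $Z$ can be partitioned into parts $Z_i$ such that each $(X-X_i)\cup Z_i$ is a base. Exchanges of the kind constructed below also appear in [15].

**Theorem 4.5.** *The bounds of Theorem 4.4 hold for matroid $k$-parity.*

*Proof.* Only Lemma 4.1 used the graph. Let $O\subseteq V_t$ be a largest feasible family. A block in $O\cap I_t$ contributes $2$ to the left side of that lemma and at least $k+1$ to the right side. We may therefore contract these blocks and assume $O\cap I_t=\emptyset$.

Let $X$ and $Y$ be the unions of the blocks of $I_t$ and $O$. Choose a maximal $F\subseteq Y$ with $X\cup F$ independent. Restrict the matroid to $X\cup Y$ and contract $F$. Then $X$ is a base, and $Y-F$ extends to a base $Z$. Apply [5] to the partition of $X$ into the blocks $v\in I_t$, obtaining parts $Z_v$ with $|Z_v|=|v|\le k$.

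Since (A) does not apply, every block of $O$ has an element outside $F$. Let $S(v)$ consist of the blocks of $O$ with exactly one element outside $F$, that element lying in $Z_v$. Then $|S(v)|\le k$, the family $(I_t-\{v\})\cup S(v)$ is feasible, and

$$2|O|\le|Y-F|+\sum_v|S(v)|\le k|I_t|+\sum_v|S(v)|.$$

This is (2), and (3) follows as before. ∎

## 5. LOWER BOUND CONSTRUCTIONS

We now show that ordinal algorithms cannot match the ratio available with known weights.

**Theorem 5.1.** *For every sufficiently large fixed $k$, no randomized polynomial-time ordinal algorithm for $k$-set packing has performance ratio at most $0.36k$, unless $\mathcal{NP}\subseteq\mathcal{BPP}$.*

By Lemma 3.1, an ordinal algorithm finds a packing that is heavy relative to $prof(w)$. We construct instances in which a satisfiable formula makes the profile large, while an unsatisfiable one makes every packing light.

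### *Sparse Constraint Systems*

An *$r$-CSP* has variables, an alphabet, and a list of constraints, each on an ordered tuple of $r$ distinct variables. Its *value* is the largest fraction of constraints satisfied by a labeling of the variables. We use the following result.

**Theorem 5.2** (Minzer and Zheng [13]; for $r=2$, [12]). *For every $r\ge2$, every $\eta>0$, and all sufficiently large $R$, it is $\mathcal{NP}$-hard to distinguish $r$-CSPs with alphabet size $R$ and value at least $1-\eta$ from those with value at most $R^{-(r-1-\eta)}$.*

We reduce the degrees by sampling, as in [6, 10, 11]. The soundness statement we need is that each satisfied constraint uses up about $r-1$ variables.

**Lemma 5.3.** *Let $1/\epsilon$ be a positive integer, and let $a_1,\dots,a_r$, $r\ge2$, be positive integers with sum $4$. Fix a sufficiently large $d$ and put $R=d^{50/\epsilon}$. Given a 3-SAT formula $\varphi$ and an integer $N$ exceeding a suitable polynomial in $|\varphi|$, one can construct, in randomized time polynomial in $N$, an $r$-CSP with alphabet size $R$ and the following properties.*

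*It has at most $dN$ constraints, each with one variable in each of $r$ disjoint parts. Part $j$ has at most $(1+\epsilon)N/a_j$ variables, each in at most $(1+\epsilon)a_jd$ constraints. Moreover, with probability at least $24/25$:*

(Y) *If $\varphi$ is satisfiable, some labeling satisfies at least $(1-\epsilon)dN$ constraints.*

(N) *If $\varphi$ is unsatisfiable, any $m$ constraints satisfied by a common labeling involve at least $(r-1)m-\epsilon N$ variables.*

*Proof.* Put $\eta=\epsilon/50$, so that $d=R^\eta$. Let $\Pi$ be the $r$-CSP obtained from $\varphi$ by Theorem 5.2, and let $n_0$ be its number of variables. Assume $N\ge3n_0/\epsilon$.

Let $f_j(x)$ be the fraction of constraints of $\Pi$ that have $x$ in position $j$. Part $j$ consists of $\lceil f_j(x)N/a_j\rceil$ copies of each variable $x$. Its size is at most $N/a_j+n_0\le(1+\epsilon)N/a_j$, and there are at most $8N$ copies in all.

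Generate $dN$ constraints independently. For each, draw a constraint of $\Pi$ and, for every $j$, replace its $j$th variable by a uniformly random copy in part $j$. Repeated constraints count separately. Finally, delete each constraint containing a copy, in some part $j$, of degree greater than $(1+\epsilon)a_jd$.

*Property* (Y). Give every copy the label of its original in an optimal labeling of $\Pi$. A generated constraint is violated with probability at most $\eta$. Given this constraint, the number of other constraints containing its $j$th variable is binomial with mean at most $a_jd$. By Chebyshev's inequality, it is deleted with probability at most

$$\sum_j\frac{a_jd}{(\epsilon a_jd-1)^2}\le\eta$$

for large $d$. By Markov's inequality, the probability that more than $\epsilon dN$ constraints are violated or deleted is at most $2\eta/\epsilon=1/25$.

*Property* (N). A fixed labeling of the copies satisfies a generated constraint with probability at most

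$$\theta=r^rR^{-(r-1-\eta)}.$$

To see this, let each variable of $\Pi$ independently choose a random part and take the label of a random copy of itself there, or an arbitrary label if it has none. For any constraint, with probability $r^{-r}$ every variable chooses the part corresponding to its position. In that event the labels are distributed as in the generated constraint. The bound follows from the value of $\Pi$.

Fix a set of $u$ copies and a labeling of them. Let $m$ be the least integer with $(r-1)m>u+\epsilon N$, so that $m>\epsilon N/3$. For large $d$, the probability that at least $m$ generated constraints lie within the set and are satisfied is at most

$$\binom{dN}{m}\theta^m\le\Bigl(\frac{3ed\,\theta}{\epsilon}\Bigr)^m\le R^{-(r-1-3\eta)m}\le R^{-(1-3\eta)(u+\epsilon N)}.$$

There are at most $2^{8N}$ sets, and a set of size $u\le8N$ has $R^u$ labelings. So (N) fails with probability at most

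$$2^{8N}R^{24\eta N-(1-3\eta)\epsilon N}\le\bigl(2^8R^{-0.46\epsilon}\bigr)^N\le\frac1{25}.\qquad∎$$

### *Encoding a Variable*

We must enforce agreement on a variable of degree $D$ using about $D$ elements per set, although the alphabet is much larger than $D$. Such an encoding, by linear maps whose values cover all differences, is due to Hajiaghayi and Mittal [6, Lemma 10.7]. For completeness we give a version based on multilinear polynomials.

**Lemma 5.4.** *Fix a positive integer $C$ and $\epsilon>0$. For all sufficiently large $D$, there are sets $E(\sigma,i)$, for $1\le\sigma\le D^C$ and $1\le i\le D$, each of size at most $(1+\epsilon)D$, such that $E(\sigma,i)$ and $E(\tau,j)$ are disjoint if and only if $\sigma=\tau$ and $i\ne j$.*

*Proof.* Fix $m$ with $2^m\ge C(m+1)$, and let $p$ be the least prime with $p^{m+1}\ge D$. By the prime number theorem, $p^{m+1}=(1+o(1))D$. Represent the indices $i$ by distinct vectors in $\mathbb F_p^{m+1}$, with coordinates numbered $0,\dots,m$. Represent the labels $\sigma$ by distinct multilinear polynomials in $y_1,\dots,y_m$ over $\mathbb F_p$. There are $p^{2^m}\ge D^C$ such polynomials.

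We construct a family $\mathcal F$ of linear maps from polynomials to vectors such that

$$\{f(\delta):f\in\mathcal F\}=\mathbb F_p^{m+1}\qquad\text{for every }\delta\ne0. \tag{4}$$

First, for every monomial and every vector $z$ with $z_0=0$, include the map that multiplies $z$ by the coefficient of that monomial in $\delta$. For $\delta\ne0$, these maps produce all vectors with zeroth coordinate $0$. There are at most $2^mp^m$ of them.

Second, include a map for each choice of $a\in\mathbb F_p$, $J\subseteq\{1,\dots,m\}$, and values $x_j\in\mathbb F_p$ for $j\notin J$. To define it, substitute $y_j=x_j$ in $\delta$ for $j\notin J$, and let $g_S$ be the coefficient of $\prod_{j\in S}y_j$ in the result. The map returns $a(g_J,z_1,\dots,z_m)$, where

$$z_j=x_jg_J\quad(j\notin J),\qquad z_j=-g_{J-\{j\}}\quad(j\in J).$$

There are at most $p(p+1)^m$ such maps.

Now let $\delta\ne0$, and consider a vector $u(1,x_1,\dots,x_m)$ with $u\ne0$. Expand $\delta$ in the basis of products $\prod_{j\in S}(y_j-x_j)$. Let $J$ be minimal under inclusion among the sets with a nonzero coefficient, and call that coefficient $\gamma$. Substituting $y_j=x_j$ for $j\notin J$ leaves exactly $\gamma\prod_{j\in J}(y_j-x_j)$. The corresponding map thus returns $a\gamma(1,x_1,\dots,x_m)$. Taking $a=u/\gamma$ proves (4).

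Set $E(\sigma,i)=\{(f,f(\sigma)+i):f\in\mathcal F\}$. Its size is $|\mathcal F|\le(1+o(1))D$. The sets $E(\sigma,i)$ and $E(\tau,j)$ meet exactly when $f(\sigma-\tau)=j-i$ for some $f$. By (4), this always holds if $\sigma\ne\tau$. If $\sigma=\tau$, it holds exactly when $i=j$. ∎

### *Construction of the Hard Instance*

Let $L$ be a large constant, to be fixed below, and let $\epsilon=1/(53L^2)$. Let $k$ be large in terms of $L$, and put

$$d=\Bigl\lfloor\frac{k}{4(1+\epsilon)^2}\Bigr\rfloor .$$

Given $\varphi$, apply Lemma 5.3 with a common $N$ to each of the four *shapes*

$$(a_1,\dots,a_r)=(1,3),\quad(2,2),\quad(2,1,1),\quad(1,1,1,1).$$

With probability at least $21/25$, all four systems satisfy (Y) and (N).

For $i=1,\dots,90L$, create disjoint *groups* of variables $X_i$, $Y_i$, and $Z_i$, of *types* $1$, $2$, and $3$, respectively. A group of type $a$ has $\lfloor(1+\epsilon)N/a\rfloor$ variables. A group with subscript $i$, and each variable in it, has *price* $1/i$. The total price of all variables is at most

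$$\frac{11}{6}(1+\epsilon)H_{90L}\,N. \tag{5}$$

For each *level* $\ell=4,\dots,L$, form the following tuples of groups, called *patterns*.

| Row | Pattern | Range | Number |
|---|---|---|---|
| 1 | $(X_i,\ Z_i)$ | $1\le i\le20\ell$ | $20\ell$ |
| 2 | $(Y_{2i-1},\ Y_{2i})$ | $1\le i\le10\ell$ | $10\ell$ |
| 3 | $(Y_i,\ X_i,\ X_{65\ell+i})$ | $20\ell<i\le25\ell$ | $5\ell$ |
| 4 | $(Y_i,\ X_i,\ X_{86\ell+1-i})$ | $25\ell<i\le31\ell$ | $6\ell$ |
| 5 | $(X_{55\ell-2i+1},\ X_{55\ell-2i+2},\ X_{61\ell+2i-1},\ X_{61\ell+2i})$ | $1\le i\le12\ell$ | $12\ell$ |

Level $\ell$ has $53\ell$ patterns, and the types in each pattern form one of the four shapes.

**Claim 5.5.** *No group occurs twice in one level. In each pattern of level $\ell$, the prices of the groups, with one largest price omitted, add up to at least $1/(20\ell)$.*

*Proof.* In units of $\ell$, the subscripts of the $X$-groups occupy the following disjoint intervals:

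- $(0,20]$ in row 1;
- $(20,25]$ and $(85,90]$ in row 3;
- $(25,31]$ and $(55,61]$ in row 4;
- $(31,55]$ and $(61,85]$ in row 5.

The subscripts of the $Y$-groups occupy $(0,20]$, $(20,25]$, and $(25,31]$. No group repeats within a row.

The price bound is immediate in rows 1 and 2. In row 3 the sum is at least $1/(25\ell)+1/(90\ell)>1/(20\ell)$. In row 4 it is

$$\frac{86\ell+1}{i(86\ell+1-i)}\ge\frac{86\ell+1}{31\ell(55\ell+1)}\ge\frac1{20\ell},$$

since $1720\ell+20\ge1705\ell+31$. In row 5, put $x=55\ell-2i+2$ and $y=61\ell+2i$. By the Cauchy–Schwarz inequality, the sum is at least

$$\frac1x+\frac2y\ge\frac{(1+\sqrt2)^2}{116\ell+2}\ge\frac1{20\ell},$$

since $20(1+\sqrt2)^2>116.5$ and $\ell\ge4$. ∎

On each pattern, place a copy of the system of its shape, mapping part $j$ injectively into the $j$th group. Within one level, a variable of type $a$ lies in at most $D_a=\lfloor(1+\epsilon)ad\rfloor$ constraints. For each variable and level, number these constraints by distinct indices in $\{1,\dots,D_a\}$.

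Give each variable $x$ of type $a$ its own copy $E_x$ of the family in Lemma 5.4, on fresh ground elements, with $D=D_a$ and $C=50/\epsilon+1$. Since $LR\le D_a^C$, its labels can represent all pairs $(\ell,\sigma)$ of a level and an alphabet symbol.

Consider a constraint of level $\ell$ on variables $x_1,\dots,x_r$, having index $i_j$ at $x_j$. For each assignment $(\sigma_1,\dots,\sigma_r)$ that satisfies it, create the set

$$\bigcup_{j=1}^rE_{x_j}\bigl((\ell,\sigma_j),\,i_j\bigr).$$

This set has at most $4(1+\epsilon)^2d\le k$ elements. Give it weight $1/(20\ell)$, and rank all sets by increasing level. For fixed $k$, the construction takes polynomial time.

By Lemma 5.4, two sets are disjoint exactly when, at every variable they share, they have the same level, the same symbol, and different constraint indices. In particular, a packing contains at most one set for each constraint. There are at most $53L^2$ patterns, so every packing $A$ satisfies

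$$w(A)\le53L^2dN. \tag{6}$$

### *Weight of Packings in the Hard Instance*

**Lemma 5.6.** *If $\varphi$ is satisfiable and* (Y) *holds for the four systems, then*

$$prof(w)\ge\frac{53}{20}(1-\epsilon)(H_{L+1}-H_4)\,dN.$$

*Proof.* Fix a level $\ell$. In each of its patterns, take the sets corresponding to the labeling in (Y) and the constraints it satisfies. Different patterns of the level share no variables. We thus obtain a packing of at least $53\ell(1-\epsilon)dN$ sets within the prefix that ends with level $\ell$. At the end of this prefix, the weight drops by at least $1/(20\ell(\ell+1))$. Summing over $\ell=4,\dots,L$ gives the bound. ∎

**Lemma 5.7.** *If $\varphi$ is unsatisfiable and* (N) *holds for the four systems, then every packing $A$ has $w(A)\le W_0N$, where*

$$W_0=\frac{11}{6}(1+\epsilon)H_{90L}+1.$$

*Proof.* Consider a pattern of level $\ell$ whose groups have prices $\pi_1\ge\dots\ge\pi_r$. Suppose that $A$ contains $m$ sets from this pattern, and that they use $u_j$ variables of the $j$th group. Clearly $u_j\le m$. The sets come from distinct constraints satisfied by a common labeling, so (N) gives

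$$\sum_j(m-u_j)\le m+\epsilon N.$$

The variables used by these sets therefore have total price

$$\begin{aligned}\sum_j\pi_ju_j&=m\sum_j\pi_j-\sum_j\pi_j(m-u_j)\\&\ge m\sum_j\pi_j-\pi_1(m+\epsilon N)\\&\ge\frac m{20\ell}-\epsilon N,\end{aligned}$$

by Claim 5.5 and $\pi_1\le1$. Here $m/(20\ell)$ is the weight of the sets.

All sets of $A$ that use a given variable have the same level, and hence come from the same pattern. When we sum over the patterns, each price is thus counted at most once. The result follows from (5) and $53L^2\epsilon=1$. ∎

*Proof of Theorem 5.1.* Suppose that an ordinal algorithm has ratio at most $0.36k$, and let $A$ be its output on the constructed instance. For large $k$,

$$\frac dk\ge\frac{1-\epsilon}{4(1+\epsilon)^2}.$$

Under the hypotheses of Lemma 5.6, Lemma 3.1(c) then gives $\mathbb E\,w(A)\ge W_1N$, where

$$W_1=\frac{53}{80\cdot0.36}\Bigl(\frac{1-\epsilon}{1+\epsilon}\Bigr)^2(H_{L+1}-H_4).$$

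Both $W_0$ and $W_1$ depend only on $L$. As $L\to\infty$,

$$\frac{W_1}{\ln L}\to\frac{53}{28.8}>1.84,\qquad\frac{W_0}{\ln L}\to\frac{11}6<1.834 .$$

Fix $L$ so that $W_1\ge W_0+1$.

Assume that the four systems satisfy (Y) and (N). If $\varphi$ is satisfiable, then by (6) one run of the algorithm gives $w(A)>W_0N$ with probability at least $1/(53L^2d)$, a positive constant. If $\varphi$ is unsatisfiable, Lemma 5.7 shows that this never happens.

We run the algorithm a sufficiently large constant number of times and accept if some output has weight greater than $W_0N$. The error probability is at most $4/25+1/10<1/3$. Hence 3-SAT is in $\mathcal{BPP}$. ∎

## 6. CONCLUSIONS

For large $k$, randomization lets an ordinal algorithm improve on the greedy ratio by a factor approaching two. Unless $\mathcal{NP}\subseteq\mathcal{BPP}$, the factor of four available with known weights is out of its reach in polynomial time. The main open question is the correct leading constant, which lies between $0.36$ and $0.5$. We have not optimized the patterns of Section 5. Lowering the upper bound would take more than the improvements used by RankImp, as the example after Theorem 4.4 shows.

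Our main bounds are asymptotic, and the best ordinal ratios for small $k$ remain to be found. One may also ask how many weights an algorithm must be allowed to read, in addition to the ranking, before the constant $1/4$ becomes attainable.

## REFERENCES

1. E. Anshelevich and S. Sekar, Blind, greedy, and random: Algorithms for matching and clustering using only ordinal information, *in* "Proceedings, AAAI 2016."
2. E. Anshelevich and W. Zhu, Tradeoffs between information and ordinal approximation for bipartite matching, *Theory Comput. Syst.* **63** (2019).
3. P. Berman, A $d/2$ approximation for maximum weight independent set in $d$-claw free graphs, *Nordic J. Comput.* **7** (2000), 178–184.
4. B. Chandra and M. M. Halldórsson, Greedy local improvement and weighted set packing approximation, *J. Algorithms* **39** (2001), 223–240.
5. C. Greene and T. L. Magnanti, Some abstract pivot algorithms, *SIAM J. Appl. Math.* **29** (1975), 530–539.
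6. M. Hajiaghayi and D. Mittal, Settling the approximability of $k$-set packing, $k$-dimensional matching, and $k$-matroid intersection, arXiv:2612.07662, 2026.
7. M. Hoefer and B. Kodric, Combinatorial secretary problems with ordinal information, arXiv:1702.01290, 2017.
8. M. Hu, J. Ma, J. Wu, A. Zhang, and Y. Chen, Almost tight bound for weighted $k$-set packing, arXiv:2612.06893, 2026.
9. C. A. J. Hurkens and A. Schrijver, On the size of systems of sets every $t$ of which have an SDR, with an application to the worst-case ratio of heuristics for packing problems, *SIAM J. Discrete Math.* **2** (1989), 68–72.
10. E. Lee and P. Manurangsi, Hardness of approximating bounded-degree Max 2-CSP and independent set on $k$-claw-free graphs, *in* "Proceedings, ITCS 2024."
11. E. Lee, O. Svensson, and T. Thiery, Asymptotically optimal hardness for $k$-set packing and $k$-matroid intersection, *in* "Proceedings, STOC 2025."
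12. D. Minzer and K. Z. Zheng, Near optimal alphabet-soundness tradeoff PCPs, *in* "Proceedings, STOC 2024."
13. D. Minzer and K. Z. Zheng, Near optimal hardness of approximating $k$-CSP, *in* "Proceedings, STOC 2026."
14. M. Neuwohner, Passing the limits of pure local search for weighted $k$-set packing, *in* "Proceedings, SODA 2023."
15. N. Singer and T. Thiery, Submodular maximization over many matroids via ordered local search, arXiv:2607.00843, 2026.
16. M. Taziki and R. Zenklusen, Improved approximation for weighted $k$-set packing via a simple two-phase approach, arXiv:2611.20724, 2026.
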